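# A SHORT CONVERGENCE PROOF FOR TWO MODIFIED CONJUGATE GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MCB1 and MCB2 methods of Mehamdia, Chaib and Bechouat modify the Dai–Yuan and Fletcher–Reeves conjugate gradient methods. We give one short, self-contained proof that both converge globally, in the sense that they reach a stationary point or satisfy $\liminf_{k\to\infty}\|g_k\|=0$. The proof covers the whole original parameter range. It assumes that the objective is bounded below, that its gradient is Lipschitz continuous near the initial level set, and that the steps satisfy the standard Wolfe conditions. The original convergence theorems, stated for strong Wolfe steps and a bounded level set, are special cases. No uniform lower bound on the step lengths is used.

## 1. Introduction

Consider the problem

$$\min\{f(x):x\in\mathbb R^n\},\tag{1.1}$$

where $f$ is continuously differentiable. Write $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$, and let $\|\cdot\|$ be the Euclidean norm. A conjugate gradient (CG) method has the form

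$$x_{k+1}=x_k+\alpha_kd_k,\tag{1.2}$$

$$d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad d_0=-g_0.\tag{1.3}$$

For fixed $0<\delta<\sigma<1$, the standard Wolfe conditions on the step $\alpha_k>0$ are

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k,\tag{1.4}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{1.5}$$

The strong Wolfe conditions replace (1.5) by the more restrictive inequality $|g_{k+1}^Td_k|\le-\sigma g_k^Td_k$.

Two classical coefficients are those of Fletcher and Reeves (FR) [6] and of Dai and Yuan (DY) [3]:

$$\beta_k^{\rm FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta_k^{\rm DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k}.$$

Zoutendijk [11] proved convergence of FR with exact line searches, and Al-Baali [1] did so for strong Wolfe steps with $\sigma<1/2$. For DY, standard Wolfe steps suffice [3]. Both coefficients are ratios $w_{k+1}/w_k$, with $w_k=\|g_k\|^2$ for FR and $w_k=-g_k^Td_k$ for DY. Dai and Yuan [4] analysed such methods together through the quantity $\|d_k\|^2/w_k^2$. Recently, Lucambio Pérez and Prudente [8, Theorem 4.3] gave a criterion of this kind, valid also in vector optimization, whose main hypothesis is $0\le\beta_k\le w_{k+1}/w_k$.

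Later variants alter the numerator and the denominator of the classical coefficients. Dai and Wen [5] obtained sufficient descent by adding $\mu|g_{k+1}^Td_k|$ to the denominator. Zhu et al. [10] corrected the DY numerator by a term depending on the angles that $g_{k+1}$ makes with $g_k$ and $d_k$. Mehamdia, Chaib and Bechouat [9] used both kinds of change in their MCB1 and MCB2 methods. Their coefficients can exceed $w_{k+1}/w_k$ (Remark 3.1), so the criterion above does not apply directly.

The main result of [9], its Theorems 3.1 and 3.2, is that both methods satisfy $\liminf\|g_k\|=0$ under strong Wolfe steps, a bounded level set and a Lipschitz gradient. We know of no proof other than the one given there. That proof treats the two methods separately and quotes three results: a criterion of Dai et al. [2], a step-length estimate and Zoutendijk's condition. It also relies on a uniform bound $\alpha_k\ge\lambda>0$, which the argument offered for it does not establish (Remark 3.2).

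Our aim is a single complete proof that quotes none of these results. The new ingredient is Lemma 3.1, which says that at every iteration

$$\beta_k\le\frac{w_{k+1}}{w_k}\qquad\text{or}\qquad\beta_k\|d_k\|\le\|g_{k+1}\|.$$

Each bound is familiar by itself. For example, Li, Ni and Zhang [7] build one of the second type into their coefficient. The point is that the MCB formulas automatically satisfy one of the two, and that this suffices for the classical argument of [1, 3, 4, 11].

Section 2 recalls the methods and proves sufficient descent. Section 3 proves global convergence, and Section 4 concludes.

## 2. The two conjugate gradient methods

Fix $\rho\in[0,1]$ and $\mu>1+\rho$. The coefficients of [9, (2.1) and (2.2)] can be written together as

$$\beta_k=\frac{\|g_{k+1}\|^2+e_k}{q_k+\mu|g_{k+1}^Td_k|},\qquad q_k=\begin{cases}d_k^Ty_k&\text{for MCB1},\\ \|g_k\|^2&\text{for MCB2},\end{cases}\tag{2.1}$$

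where

$$e_k=-\rho\,\frac{|g_{k+1}^Tg_k|}{\|g_{k+1}\|\,\|g_k\|}\cdot\frac{|g_{k+1}^Td_k|\;g_{k+1}^Td_k}{\|d_k\|^2}.$$

All we need to know about $e_k$ is the following consequence of the Cauchy–Schwarz inequality:

$$|e_k|\le\rho\,\frac{\|g_{k+1}\|}{\|d_k\|}\,|g_{k+1}^Td_k|\le\rho\|g_{k+1}\|^2.\tag{2.2}$$

### 2.1. Algorithms

The two algorithms differ only in the choice of $q_k$.

**Step 1.** Given $x_0$, put $d_0=-g_0$ and $k=0$. Stop if $g_0=0$.

**Step 2.** Take any $\alpha_k>0$ satisfying (1.4) and (1.5), and form $x_{k+1}$ by (1.2). Stop if $g_{k+1}=0$.

**Step 3.** Form $\beta_k$ by (2.1) and $d_{k+1}$ by (1.3). Increase $k$ by one and return to Step 2.

Every strong Wolfe step is admissible in Step 2. From now on we consider only indices before termination, so all gradients that appear are nonzero.

### 2.2. The sufficient descent direction

The next proof is the descent argument of [9], with the resulting upper bound recorded as well.

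**Theorem 2.1.** *Let $c=1-(1+\rho)/\mu\in(0,1)$. For both methods, $\beta_k$ is well defined and nonnegative, and*

$$c\|g_k\|^2\le-g_k^Td_k\le2\|g_k\|^2.\tag{2.3}$$

*For MCB2 this holds with arbitrary step lengths.*

*Proof.* For $k=0$, (2.3) follows from $d_0=-g_0$. Assume it for some $k$. Then $d_k\ne0$. Also $q_k>0$: this is clear for MCB2, and for MCB1 condition (1.5) gives $d_k^Ty_k\ge(1-\sigma)(-g_k^Td_k)>0$.

By (2.2), the numerator in (2.1) lies between $0$ and $(1+\rho)\|g_{k+1}\|^2$. Hence $\beta_k\ge0$, and (1.3) gives

$$\Big|\,g_{k+1}^Td_{k+1}+\|g_{k+1}\|^2\Big|=\beta_k|g_{k+1}^Td_k|\le\frac{1+\rho}{\mu}\|g_{k+1}\|^2=(1-c)\|g_{k+1}\|^2.$$

This implies (2.3) for $k+1$. ∎

## 3. Global convergence

Let $S=\{x:f(x)\le f(x_0)\}$.

**Assumption 3.1.** The value $f_*=\inf_Sf$ is finite.

**Assumption 3.2.** The gradient of $f$ is Lipschitz continuous, with constant $L>0$, on an open convex neighborhood of $S$.

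Assumption 3.2 is the same as in [9], where $S$ is also required to be bounded. Those hypotheses imply Assumption 3.1, since $f(x)\ge f(x_0)-\|g_0\|\|x-x_0\|-\frac L2\|x-x_0\|^2$ on $S$.

Define

$$w_k=\begin{cases}-g_k^Td_k&\text{for MCB1},\\ \|g_k\|^2&\text{for MCB2}.\end{cases}$$

In either case, (2.3) and $c<1$ give

$$w_k\ge c\|g_k\|^2,\qquad -g_k^Td_k\ge c\,w_k.\tag{3.1}$$

The following lemma is the key step.

**Lemma 3.1.** *For both methods and every $k$, either $\beta_k\|d_k\|\le\|g_{k+1}\|$ or $\beta_k\le w_{k+1}/w_k$.*

*Proof.* Clearing the denominator in (2.1) gives

$$\beta_kw_k+\mu\beta_k|g_{k+1}^Td_k|=w_{k+1}+e_k.\tag{3.2}$$

For MCB2 this is immediate. For MCB1, use $q_k=w_k+g_{k+1}^Td_k$ and $w_{k+1}=\|g_{k+1}\|^2-\beta_kg_{k+1}^Td_k$.

If the first alternative fails, then $\|g_{k+1}\|/\|d_k\|<\beta_k$. By (2.2) and $\rho<\mu$, it follows that $e_k\le\mu\beta_k|g_{k+1}^Td_k|$. Then (3.2) yields $\beta_kw_k\le w_{k+1}$. ∎

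We can now treat both methods at once.

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, and let $\rho\in[0,1]$, $\mu>1+\rho$ and $0<\delta<\sigma<1$. Run MCB1 or MCB2 with steps satisfying (1.4) and (1.5). Then either $g_k=0$ for some $k$, or*

$$\min_{0\le k<m}\|g_k\|^2\le\frac{4L\,(f(x_0)-f_*)}{\delta(1-\sigma)\,c^4\,\ln(m+1)}\qquad\text{for all }m\ge1,\tag{3.3}$$

*and consequently $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Suppose that no $g_k$ vanishes. Fix $m\ge1$, and put

$$\gamma=\min_{0\le k<m}\|g_k\|,\qquad t_k=\frac{\|d_k\|^2}{w_k^2}.$$

In both alternatives of Lemma 3.1, we have $\beta_k^2\|d_k\|^2\le w_{k+1}^2t_k+\|g_{k+1}\|^2$. Squaring $d_{k+1}+g_{k+1}=\beta_kd_k$ and using the upper bound in (2.3), we obtain

$$\|d_{k+1}\|^2=\beta_k^2\|d_k\|^2-2g_{k+1}^Td_{k+1}-\|g_{k+1}\|^2\le w_{k+1}^2t_k+4\|g_{k+1}\|^2.$$

Division by $w_{k+1}^2$ and (3.1) give $t_{k+1}\le t_k+4/(c^2\|g_{k+1}\|^2)$. Since $t_0=1/\|g_0\|^2$,

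$$t_k\le\frac{4(k+1)}{c^2\gamma^2}\qquad(0\le k<m).\tag{3.4}$$

By (1.4) and (2.3), all iterates lie in $S$. Thus (1.5) and Assumption 3.2 give

$$(1-\sigma)(-g_k^Td_k)\le d_k^Ty_k\le L\alpha_k\|d_k\|^2.\tag{3.5}$$

Insert this bound on $\alpha_k$ into (1.4), and then apply (3.1) and (3.4). For $0\le k<m$,

$$f(x_k)-f(x_{k+1})\ge\frac{\delta(1-\sigma)}{L}\,\frac{(g_k^Td_k)^2}{\|d_k\|^2}\ge\frac{\delta(1-\sigma)c^2}{L\,t_k}\ge\frac{\delta(1-\sigma)c^4\gamma^2}{4L\,(k+1)}.$$

The left-hand sides sum to at most $f(x_0)-f_*$, while $\sum_{k=0}^{m-1}1/(k+1)\ge\ln(m+1)$. This proves (3.3). Its right-hand side tends to zero and no $g_k$ vanishes, so $\liminf_{k\to\infty}\|g_k\|=0$. ∎

Theorem 3.1 contains Theorems 3.1 and 3.2 of [9]. It also shows that the stopping test $\|g_k\|_\infty\le10^{-6}$ used there is met after finitely many iterations. The two remarks below explain the relation to earlier arguments and are not part of the proof.

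**Remark 3.1.** The first alternative in Lemma 3.1 cannot be omitted. Take $f(x)=x^2/2$ on $\mathbb R$, with $x_0=1$, $\rho=1$ and $\mu=3$. The step $\alpha_0=9/10$ satisfies the strong Wolfe conditions for $\delta=10^{-3}$ and $\sigma=10^{-1}$. For MCB1 it gives $\beta_0=1/60>7/600=w_1/w_0$. For MCB2 it gives $\beta_0=1/65>1/100=w_1/w_0$.

**Remark 3.2.** In [9, Remark 3.1], a uniform bound $\alpha_k\ge\lambda>0$ is inferred from the step-length estimate (3.5). That estimate makes each step positive. To get a uniform bound from it, one needs an upper bound on $\|d_k\|^2/|g_k^Td_k|$. However, the bounds on $\|d_k\|$ in [9, (3.10) and (3.17)] are themselves deduced from $\alpha_k\ge\lambda$.

The uniform bound in fact contains the whole difficulty, since together with (1.4) and (2.3) it gives $\sum_k\|g_k\|^2<\infty$ at once. We neither use nor assert it. The linear growth (3.4) is enough, because the harmonic series diverges.

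## 4. Conclusion

For an objective that is bounded below and has a Lipschitz gradient near the initial level set, MCB1 and MCB2 with standard Wolfe steps either terminate at a stationary point or satisfy $\liminf\|g_k\|=0$. Whenever $\beta_kd_k$ is longer than $g_{k+1}$, the extra term in the denominator of $\beta_k$ absorbs the correction in its numerator. After this observation and the descent estimate, the classical Fletcher–Reeves and Dai–Yuan argument proves both convergence theorems together.
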